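# A Staircase of Efficiency Bounds for Multi-objective Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of social programs often record many noisy outcomes that reflect a few latent factors. Denoising these outcomes can reduce the variance of policy evaluation, but a denoiser with small variance may be badly biased. We determine how much reduction is possible. In our model, the conditional means of $k$ outcomes lie on an unknown $r$-dimensional analytic surface, and the latent factors are $\beta$-smooth functions of $p$ covariates. In a randomized experiment, the policy value is estimable at rate $n^{-1/2}$ for every $\beta>0$. We find the exact local asymptotic minimax variance, except at isolated values of $\beta$. It is a step function of $\beta$. For $\beta>p/4$ it equals the classical semiparametric bound, and it generically jumps at $\beta=p/4,p/6,p/8,\dots$ until it reaches the variance of the doubly robust estimator. Each jump removes the outcome directions spanned by one more order of derivatives of the surface. A control variate estimator, computed by a convex program, attains every step and gives uniformly valid confidence intervals.

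## 1 Introduction

Policy evaluation asks what average outcome a treatment rule would produce, using data collected under a different rule. In social applications the outcome is rarely a single number. An anti-poverty program is judged on consumption, wages, savings and assets, each measured with substantial noise. Importance weighting amplifies that noise, often enough to hide the differences between candidate policies.

Nwankwo, Jordan and Zhou (2024) proposed to exploit the fact that such outcomes share a few latent factors. They denoise the outcomes by reduced rank regression and report roughly a twentyfold drop in variance in a cash transfer study. Their guarantees assume that the factors are linear in the covariates and the outcomes are linear in the factors. They name weaker model dependence and nonlinear dimensionality reduction as future directions. This leaves a basic question: how much variance reduction does the latent structure itself justify?

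The usual way to answer is to compute a semiparametric efficiency bound. We show that this calculation can give an unattainable answer, even though root-$n$ estimation is always possible. The cause is curvature. A latent factor can vary on scales too fine for the sample to resolve. Averaging this variation over a curved surface moves the mean outcome off the surface. A denoiser treats that displacement as noise, but it contributes to the policy value.

Our contributions are as follows. First, we identify the attainable bound (Theorem 1). It depends on the derivatives of the surface up to order
$$J=\max\{1,\lfloor p/(2\beta)\rfloor\}.\tag{1}$$
The classical bound uses only first derivatives. Second, we construct an estimator that attains this bound without knowing the surface and without an $n^{-1/4}$ rate for the outcome regression (Theorem 2). Finally, we show that the steps disappear when the outcomes are known to be linear in the factors (Theorem 3).

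The results also say how many outcomes are needed. With one factor and a generic curve, no estimator improves on doubly robust estimation if $k<p/(2\beta)$. When $k$ is much larger than $p/(2\beta)$, nearly all of the classical gain is available on average over outcomes.

## 2 Problem Setup and Related Work

We observe $n$ independent copies of $(X,T,Y)$, with covariates $X\in[0,1]^p$, treatment $T\in\{0,1\}$ and outcomes $Y=Y(T)\in\mathbb R^k$. Treatment is ignorable given $X$, and the propensity $e_t(x)=P(T=t\mid X=x)$ is known. Write
$$S=(X,T),\qquad \mu(s)=\mathbb E[Y\mid S=s],\qquad \varepsilon=Y-\mu(S),\qquad \Sigma(s)=\operatorname{Cov}(Y\mid S=s).$$
Fix a policy $\pi(t\mid x)$ and a nonzero weighting $\rho\in\mathbb R^k$. The policy value is
$$V=\mathbb E[\rho^\top Y(\pi)]=\mathbb E[m(X)],\qquad m(x)=\sum_t\pi(t\mid x)\rho^\top\mu(x,t).$$
Outcomes are losses. The importance weight is $\omega(x,t)=\pi(t\mid x)/e_t(x)$. The dimensions stay fixed as $n\to\infty$.

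### 2.1 Estimation in causal inference

**Doubly robust (DR) estimation.** Given a regression estimate $\hat\mu$, the DR estimator averages the score
$$\Gamma=\sum_t\pi(t\mid X)\rho^\top\hat\mu(X,t)+\omega(S)\rho^\top(Y-\hat\mu(S)).$$
It is efficient when $\mu$ is unrestricted (Robins, Rotnitzky and Zhao, 1994; Hahn, 1998).

**Control variates.** If we could subtract $a(S)^\top\varepsilon$ from this score, for a vector-valued function $a$, the asymptotic variance would become
$$v(a)=\operatorname{Var}m(X)+\mathbb E\big[(\omega\rho-a)^\top\Sigma\,(\omega\rho-a)\big].$$
The DR variance is $\sigma^2_{\rm DR}=v(0)$. Since $\varepsilon$ is unobserved, the question is which of these control variates can be estimated with error $o(n^{-1/2})$.

### 2.2 A nonlinear factor model for potential outcomes

Fix constants $B\ge1$, $\beta>0$ and $1\le r<k$.

**Assumption 1 (Bounded outcomes and overlap).** We have $|Y|\le B$ and $e_t\ge1/B$. The density of $X$ takes values in $[1/B,B]$.

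**Assumption 2 (Latent factors).** We have $\mu(s)=g(f(s))$, where $f$ takes values in $\mathbb R^r$ and has Hölder norm $\|f(\cdot,t)\|_{C^\beta}\le B$ in each arm. Let $\mathcal Z$ be the range of $f$. The map $g$ extends holomorphically to the complex $1/B$-neighborhood $\Omega$ of $\mathcal Z$, where $|g|\le B$. The first $r$ coordinates of $g(z)$ equal $z$.

Both $f$ and $g$ are unknown. The last condition is the reference-variable normalization of nonlinear factor analysis (Yalcin and Amemiya, 2001): the first $r$ outcomes fix the scale of the factors. No parametric form is imposed on the noise. We write $Z=f(S)$.

**Assumption 3 (Nondegeneracy).** We have $\Sigma(s)\succeq I/B$. The law of $Z$ has a density, and $\mathcal Z$ is a union of convex sets, each containing a ball of radius $1/B$.

For $r=1$, the condition on $\mathcal Z$ holds for some $B$ whenever $f$ is nonconstant in each arm.

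### 2.3 Multi-objective evaluation and efficiency

We measure efficiency by worst-case risk near a law $P_0$ that satisfies Assumptions 1–3. Fix any $0<c_0<\min\{\beta/p,1/2\}$.

**Definition 1 (Local minimax risk).** The neighborhood $\mathcal U_n(P_0)$ consists of the laws with the same propensity, with $|Y|\le B$, and with $\mu=g\circ f$, such that:

- $\|f(\cdot,t)\|_{C^\beta}\le2B$ in each arm;
- $f$, $\Sigma$ and the density of $X$ are uniformly within $n^{-c_0}$ of their values under $P_0$;
- $g$ is normalized as above, holomorphic on the domain $\Omega$ of $g_0$, and within $n^{-1/2}\log n$ of $g_0$ there.

The local minimax risk is
$$\mathcal R_n(P_0)=\inf_{\hat V}\ \sup_{P\in\mathcal U_n(P_0)} n\,\mathbb E_P\big(\hat V-V(P)\big)^2 .$$

The infimum allows estimators that know $P_0$. Ours uses neither $P_0$ nor $c_0$.

**Related work on multiple outcomes.** The closest work is Nwankwo, Jordan and Zhou (2024), from which we take the problem and the use of regression control variates. Chen et al. (2020), Gao, Wang and Zeng (2024), Lu et al. (2026) and Swaroop et al. (2026) use multiple outcomes to learn treatment rules or conditional effects. Saito and Joachims (2022) reduce variance by marginalizing importance weights over an observed action embedding. Similar weights appear in our bound, with the unobserved factor in place of the embedding. Appendix A discusses the semiparametric literature.

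## 3 Methodology

### 3.1 A hierarchy of variance bounds

**Definition 2 (Osculating bounds).** Let $D_j(z)$ be the matrix with columns $\partial^\alpha g(z)$, $1\le|\alpha|\le j$. Its column space $O_j(z)$ is the $j$th *osculating space* of the surface. Set
$$\mathcal A_j=\big\{a\in L_2:\ a(S)\perp O_j(Z)\text{ a.s.},\ \ \mathbb E[a(S)\mid Z]=0\big\},\qquad \sigma_j^2=\min_{a\in\mathcal A_j}v(a).$$

The first restriction on $a$ accounts for not knowing $f$, and the second for not knowing $g$. Clearly
$$\sigma_1^2\le\sigma_2^2\le\dots\le\sigma_{\rm DR}^2 .$$
The space $O_1$ is the tangent space of the surface, and $\sigma_1^2$ is what the classical information calculation gives.

**Proposition 1 (Closed form).** Suppose that $\Sigma(S)$ is a function of $Z$, and let $\bar\omega=\mathbb E[\omega\mid Z]$. Then
$$\sigma_j^2=\operatorname{Var}m+\mathbb E\big[\bar\omega^2\rho^\top\Sigma\rho\big]+\mathbb E\big[(\omega-\bar\omega)^2\,\rho^\top D_j(D_j^\top\Sigma^{-1}D_j)^{+}D_j^\top\rho\big].\tag{2}$$

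Thus noise inside $O_j$ carries the full weight $\omega$. The remaining noise carries only the marginalized weight $\bar\omega$.

### 3.2 Deriving a control variate estimator

Consider the curve $g(z)=(z,z^2,z^3)$. The function
$$\Phi(z,y)=y_3-3zy_2+3z^2y_1-z^3$$
satisfies $\mathbb E[\Phi(z,Y)\mid S]=(f(S)-z)^3$. An estimate of $f$ with error $\delta$ therefore gives a control variate with bias $\delta^3$.

In general, we seek *relations* $\Phi(z,y)=N(z)^\top y-H(z)$ for which $\Phi(z,g(z'))=O(|z-z'|^{J+1})$. This requirement is linear in $\Phi$, so relations can be learned from moment conditions without fitting the surface. We evaluate them at undersmoothed estimates of $f$, and remove the effect of the noise in those estimates by a jackknife.

**Tuning.** By (1), we can choose $\zeta\in(0,1)$ with $(J+1)(1-\zeta)\beta>p/2$. Put
$$h=\lceil n^{(1-\zeta)/p}\rceil^{-1},\qquad \delta=h^\beta,\qquad \tau_j=\delta^{J+1-j}+n^{-1/2},$$
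$$M=\lceil3/\zeta\rceil,\qquad L=\lceil\log^2n\rceil,\qquad \lambda=e^{\sqrt{\log n}}.$$
Let $\mathcal Q_d$ be the polynomials on $\mathbb R^r$ of degree at most $d$. Let $b_1,b_2,\dots$ enumerate the indicators of the dyadic cubes in the two arms.

**Pilots and jackknife.** Divide each arm into cubes of side $h$, called cells. A *pilot* is a cellwise least squares fit of $Y$ on the polynomials in $x$ of degree less than $\beta$. Given $M$ independent pilots, let $\tilde f_j$ consist of the first $r$ coordinates of the average of the first $j$ pilots. Define
$$\mathbb JF(s,y)=\sum_{j=1}^Mw_jF\big(s,y,\tilde f_j(s)\big),\qquad\text{where}\quad\sum_{j=1}^Mw_j\,j^{-i}=\mathbf 1\{i=0\}\quad(0\le i<M).$$

**Algorithm 1 (Osculating control variates).**

1. Set aside $2M+1$ blocks of size $n_0=\lfloor n/\log n\rfloor$. One is the training sample. The others give two groups of $M$ pilots, with jackknives $\mathbb J$ and $\mathbb J'$. The remaining $n(1-o(1))$ observations form the evaluation sample. Use the first pilot of the first group as $\hat\mu$ in $\Gamma$.
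2. Let $\langle F,G\rangle_n$ be the training average of $\mathbb J(FG)$. Define $\operatorname{Reg}F\in\mathcal Q_{2L}$ by $\langle\operatorname{Reg}F,q\rangle_n=\langle F,q\rangle_n$ for all $q\in\mathcal Q_{2L}$. Put $\hat b_l=\operatorname{Reg}b_l$.
3. Call $\Phi=N(z)^\top y-H(z)$ *admissible* if $H$ and the entries of $N$ lie in $\mathcal Q_L$ and have $\|\cdot\|_n\le\lambda$, and
$$\|\operatorname{Reg}\partial_z^\gamma\Phi\|_n\le\lambda\tau_{|\gamma|}\qquad\text{for all }|\gamma|\le J.\tag{3}$$
4. Choose admissible $\Phi_1,\dots,\Phi_L$ to minimize the training variance of $\Gamma-\mathbb JF$, where
$$F(s,y,z)=\sum_{l\le L}\big(b_l(s)-\hat b_l(z)\big)\Phi_l(z,y).$$
5. Return the mean $\hat V$ and variance $\hat\sigma^2$ of $\Gamma-\mathbb J'F$ on the evaluation sample.

We clip $\hat V$ to $[-n,n]$, and return zero if any Gram matrix above fails to be positive definite. Step 4 is a convex program with polylogarithmically many variables.

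### 3.3 Analysis

In the following statements, the variance bounds are evaluated at $P_0$.

**Theorem 1 (Exact efficiency bound).** Let $P_0$ satisfy Assumptions 1–3. If $p/(2\beta)\notin\{2,3,\dots\}$, then
$$\lim_{n\to\infty}\mathcal R_n(P_0)=\sigma_J^2,\qquad J=\max\{1,\lfloor p/(2\beta)\rfloor\}.$$
At the excluded values, every limit point lies in $[\sigma_{J-1}^2,\sigma_J^2]$.

The thresholds have a simple origin. Between neighboring observations, $f$ can oscillate with amplitude about $n^{-\beta/p}$. The $j$th moments of this oscillation shift the local mean outcome by about $n^{-j\beta/p}$ along the $j$th derivatives of $g$. This shift exceeds the sampling error exactly when $j<p/(2\beta)$.

**Theorem 2 (Attainment and inference).** Algorithm 1 has the following properties.

(a) Uniformly over all $P_0$ satisfying Assumptions 1–3 with a given $B$, and all $P\in\mathcal U_n(P_0)$,
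$$\sqrt n\,(\hat V-V)/\hat\sigma\Rightarrow N(0,1),\qquad n\,\mathbb E(\hat V-V)^2\le\sigma_{\rm DR}^2+o(1).$$

(b) For each such $P_0$, uniformly over $P\in\mathcal U_n(P_0)$,
$$n\,\mathbb E(\hat V-V)^2\le\sigma_J^2+o(1),\qquad\hat\sigma^2\le\sigma_J^2+o_P(1).$$

The next result covers reduced rank outcomes with nonparametric factors.

**Theorem 3 (Linear measurement).** Suppose that $g_0$ is affine, and restrict $\mathcal U_n(P_0)$ to affine $g$. Then for every $\beta>0$,
$$\lim_n\mathcal R_n(P_0)=\min\big\{v(a):\ a(S)\perp O_1,\ \ \mathbb E[a]=0,\ \ \mathbb E[aZ^\top]=0\big\}.$$
For constant $\Sigma$, this is (2) with $j=1$ and with $\bar\omega$ the least squares projection of $\omega$ on $(1,Z)$.

**Corollary 4 (Policy learning).** Let $\Pi$ be a fixed finite policy class, and let $\hat\pi$ minimize the output of Algorithm 1 over $\Pi$. Under Assumptions 1–3, with probability at least $1-\alpha-o(1)$,
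$$V(\hat\pi)-\min_{\pi\in\Pi}V(\pi)\le2\max_{\pi\in\Pi}\sigma_J(\pi)\sqrt{2\log(2|\Pi|/\alpha)/n}.$$

## 4 Examples

### 4.1 One latent factor

Take $\Sigma=I$, and average over the $k$ objectives given by the coordinate vectors. The last term of (2) becomes $\mathbb E[(\omega-\bar\omega)^2\dim O_j]/k$. For generic $g$,
$$\dim O_j=\min\Big\{k,\ \binom{r+j}{j}-1\Big\}.$$

Let $g(z)=(z,z^2,\dots,z^k)$, and let $f_0$ be the same in both arms. Suppose that 10% of units are treated at random, and that we evaluate the policy that treats everyone. Then $\bar\omega=1$, and the average of $\sigma_J^2-\operatorname{Var}m$ is $1+9\min(J,k)/k$. For $p=10$ this gives:

| | $\beta=3$ | $\beta=2$ | $\beta=1.5$ | $\beta=0.75$ | DR |
|---|---|---|---|---|---|
| $k=3$ | 4 | 7 | 10 | 10 | 10 |
| $k=30$ | 1.3 | 1.6 | 1.9 | 2.8 | 10 |

The classical bound predicts the $\beta=3$ column for every $\beta$.

### 4.2 The dimensions of the cash transfer study

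The case study of Nwankwo, Jordan and Zhou has $p=36$, $k=7$ and $r=2$. For a generic surface, $O_3=\mathbb R^7$. With 36 continuous covariates, the DR estimator would then be locally asymptotically minimax for every $\beta<6$. At these dimensions, a guaranteed gain needs further structure, such as the linear measurement of Theorem 3.

## 5 Conclusion

The variance that denoising can remove depends jointly on the smoothness of the latent factors and the curvature of the measurement surface. We determined this dependence exactly, apart from the jump points. The theory assumes known propensities, an analytic surface, and given values of $r$ and $\beta$. Algorithm 1 is designed to establish attainability, and we have not studied its finite-sample performance.

## 6 Impact Statement

Understated uncertainty can make a harmful allocation rule look beneficial. Our intervals allow for nonlinear measurement and irregular factors. They still require that the mean outcomes depend on covariates and treatment only through the $r$ factors. This should be argued on substantive grounds in each application.

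## A Additional discussion

**Unattainable information bounds.** The bound $\sigma_1^2$ is a conditional-moment calculation in the style of Chamberlain (1992). Ritov and Bickel (1990) showed that a finite information bound need not permit root-$n$ estimation. Robins and Ritov (1997) showed that, without smoothness, randomized experiments can permit root-$n$ estimation but not uniformly efficient estimation. The threshold $p/4$ and the use of random bumps are familiar from nonlinear functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). There, the rate changes at the threshold. We know of no earlier result in which the rate stays root-$n$ while the exact constant passes through a sequence of thresholds.

**Higher-order orthogonality.** Projecting out higher nuisance derivatives is an established way to reduce bias (Waterman and Lindsay, 1996; Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2024). Theorem 1 shows that in our model its variance cost is unavoidable, at exactly order $J$. We also use the generalized jackknife (Schucany, Gray and Owen, 1971) and undersmoothing on separate samples (Newey and Robins, 2018).

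## B Proofs

**Proof of Proposition 1.** For $a\in\mathcal A_j$, write
$$\omega\rho-a=\bar\omega\rho+\{(\omega-\bar\omega)\rho-a\}.$$
The second term has mean zero given $Z$, so the cross term in $v(a)$ vanishes. Let $\nu(Z)$ be the projection of $\rho$ onto $O_j(Z)^\perp$ in the inner product defined by $\Sigma$. The choice $a=(\omega-\bar\omega)\nu(Z)$ lies in $\mathcal A_j$ and minimizes the $\Sigma$-norm of the second term pointwise. Finally, $\Sigma^{1/2}(\rho-\nu)$ is the Euclidean projection of $\Sigma^{1/2}\rho$ onto the columns of $\Sigma^{-1/2}D_j$. This gives (2). ∎

**Proof of Theorem 1.** The upper bound is Theorem 2(b). It remains to prove
$$\liminf_n\mathcal R_n(P_0)\ge\sigma_j^2\qquad\text{whenever }j=1\text{ or }2\le j<p/(2\beta).\tag{4}$$

*Step 1: duality.* Consider directions
$$d(s)=\sum_{1\le|\alpha|\le j}c_\alpha(s)\,\partial^\alpha g_0(f_0(s))+u(f_0(s)),$$
where the $c_\alpha$ are smooth and $u$ is a polynomial map whose first $r$ coordinates vanish.

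Their orthogonal complement in $L_2(P_0)$ is $\mathcal A_j$. Indeed, orthogonality to the sums means $a\perp O_j(Z)$. Orthogonality to all $u$ means that the last $k-r$ coordinates of $\mathbb E_0[a\mid Z]$ vanish. The first $r$ then vanish as well, because $\mathbb E_0[a\mid Z]\perp O_1(Z)$ and the top block of $D_1$ is the identity.

Projecting $\Sigma_0^{1/2}\omega\rho$ onto the closure of the functions $\Sigma_0^{-1/2}d$ now gives
$$\sigma_j^2=\operatorname{Var}m_0+\sup_d\ \mathbb E_0\big[2\omega\rho^\top d-d^\top\Sigma_0^{-1}d\big].\tag{5}$$
Fix $d$, and put
$$\dot V=\operatorname{Var}m_0+\mathbb E_0[\omega\rho^\top d],\qquad \mathcal I=\operatorname{Var}m_0+\mathbb E_0[d^\top\Sigma_0^{-1}d].$$

*Step 2: a family of priors.* Divide each arm into cubes $K$ of side $h_*=\lceil(n\log n)^{1/p}\rceil^{-1}$, with centers $s_K$. Let $0\le\phi_K\le1$ be a smooth bump supported inside $K$. We take it equal to one outside a boundary layer of width $h_*/\log n$, with $i$th derivatives $O((\log n/h_*)^i)$. Set
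$$\delta_*=(h_*/\log n)^\beta/\log n .$$
If $j\ge2$, then $n^{-1/2}\delta_*^{-j}\to0$.

Fix $A>0$ and a smooth probability density $\chi$ with compact support in $(-1,1)^r$. For $|\theta|\le A/\sqrt n$, draw independent $\xi_K\in[-1,1]^r$ with densities
$$2^{-r}+\theta\sum_{2\le|\alpha|\le j}c_\alpha(s_K)(-\delta_*)^{-|\alpha|}\partial^\alpha\chi(\xi).$$
These integrate to one and are positive for large $n$. Integration by parts gives, for smooth $\Psi$,
$$\frac{d}{d\theta}\mathbb E_\theta\Psi(\delta_*\xi_K)=\sum_{2\le|\alpha|\le j}c_\alpha(s_K)\int(\partial^\alpha\Psi)(\delta_*\xi)\,\chi(\xi)\,d\xi.\tag{6}$$

Let $c=(c_\alpha)_{|\alpha|=1}$, and define
$$f=f_0+\theta c+\delta_*\sum_K\phi_K\xi_K,\qquad g=g_0+\theta u,\qquad\mu=g\circ f.$$
Let $P$ be the law with propensity $e$ and
$$\frac{dP}{dP_0}(x)=1+\theta\,(m_0(x)-V(P_0)),$$
$$\frac{dP}{dP_0}(y\mid s)=1+(\mu(s)-\mu_0(s))^\top\Sigma_0(s)^{-1}(y-\mu_0(s)).\tag{7}$$
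For large $n$, both ratios lie in $[1/2,2]$. The conditional mean under $P$ is exactly $\mu$. Moreover, $\|f-f_0\|_{C^\beta}\to0$, the map $g$ moves by $O(n^{-1/2})$, and $f$, $\Sigma$ and the covariate density move by $O(\delta_*+n^{-1/2})$. Hence $P\in\mathcal U_n(P_0)$ for every draw.

By (6), $\frac{d}{d\theta}\mathbb E_\theta\mu(s)$ is uniformly bounded, and
$$\frac{d}{d\theta}\mathbb E_\theta\mu(s)=d(s)+o(1)\tag{8}$$
uniformly outside the boundary layers. Those layers have probability $o(1)$.

*Step 3: the value.* We have
$$V(P)=\mathbb E_0\big[\{1+\theta(m_0-V(P_0))\}\,\omega\rho^\top\mu\big].$$
By (8), its mean $\bar V(\theta)$ over the $\xi_K$ has derivative $\dot V+o(1)$. By independence, its variance over the $\xi_K$ is $O(\delta_*^2h_*^p)=o(1/n)$. Therefore, uniformly in $\theta$,
$$V(P)=\bar V(0)+\theta\dot V+o(n^{-1/2})\quad\text{in }L_2.\tag{9}$$

*Step 4: the information.* Integrate out the $\xi_K$ to obtain a smooth one-parameter model for the whole sample. The covariates contribute Fisher information $n(\operatorname{Var}m_0+o(1))$. Given $S_1,\dots,S_n$, outcomes in different cubes are independent, so their informations add.

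Suppose that $K$ contains $n_K$ observations. Its likelihood ratio $\ell_K(\theta)$ is the expectation over $\xi_K$ of a product of $n_K$ factors (7). Each factor lies in $[1/2,2]$ and has bounded derivatives of each fixed order in $(\theta,\delta_*\xi_K)$. By (6), $(\ell_K'/\ell_K)^2\le C^{n_K}$ for a constant $C$.

Each $n_K$ is binomial with mean $O(1/\log n)$, and there are $O(n\log n)$ cubes. So the cubes with two or more observations contribute at most
$$\sum_K\mathbb E\big[C^{n_K}\mathbf 1\{n_K\ge2\}\big]=O(n/\log n).$$
For a cube with one observation, the score is bounded. By (7) and (8), it equals $d^\top\Sigma_0^{-1}(Y-\mu_0)+o(1)$ outside the boundary layer. The total information is therefore at most $n(\mathcal I+o(1))$, uniformly in $\theta$.

*Step 5: conclusion.* Give $\theta$ the squared-cosine prior on $[-A/\sqrt n,A/\sqrt n]$, whose information is at most $10n/A^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $\theta\dot V$ is at least $\dot V^2$ divided by the sum of the sample and prior informations. With (9), this yields
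$$\liminf_n\mathcal R_n(P_0)\ge\frac{\dot V^2}{\mathcal I+10/A^2}\ge2\dot V-\mathcal I-10/A^2 .$$
Let $A\to\infty$, take the supremum over $d$, and apply (5). This proves (4). ∎

## C Upper bounds for policy evaluation

Throughout, $P\in\mathcal U_n(P_0)$. The symbols $f,g,\mu$ refer to $P$, while $\mathcal Z$ and $\Omega$ refer to $P_0$. Expectations of fitted functions are over a fresh observation.

The notation $\tilde O(\cdot)$ hides fixed powers of $\log n$. A quantity is *small* if it is $O(n^{-\kappa})$ for some fixed $\kappa>0$. The factor $\lambda$ eventually exceeds every power of $\log n$, but multiplication by $\lambda$ preserves smallness. Bounds on random quantities hold outside events of probability $O(n^{-D})$ for every $D$. Constants are uniform over $P_0$ with a given $B$, except in Lemma 4 and in Step 4 below.

### C.1 Preliminaries

**Lemma 1 (Jackknifed pilots).** Every pilot is uniformly within $\eta=C(\delta+n^{-\zeta/3})$ of $\mu$. There is a deterministic function $\bar f$, with $\|\bar f-f\|_\infty=O(\delta)$, that has the following property. Let $F$ be independent of the pilots in $\mathbb J$. Suppose that on $|z-f(s)|\le\eta$, its $z$-derivatives of orders $1$ and $M$ are bounded by $\Lambda_1$ and $\Lambda_M$. Then
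$$\mathbb E[\mathbb JF]=\mathbb E\,F(S,Y,\bar f(S))+\tilde O\big(\Lambda_1n^{-1/2}+\Lambda_Mn^{-1}\big).$$
The same holds for $\mathbb J'$, with the same $\bar f$.

*Proof.* In each cell, use monomials rescaled to the unit cube. The pilot coefficients are $G^{-1}U$, where $G$ and $U$ are the sums in the normal equations divided by $n_0h^p$. The eigenvalues of $\mathbb EG$ are bounded above and away from zero. By Bernstein's inequality, $(G,U)$ is within $n^{-\zeta/3}$ of its mean in every cell.

For the analysis, we may therefore replace $(G,U)$ by its projection onto that ball. Let $\bar f$ be the expectation of the first $r$ coordinates of this modified pilot. Those coordinates are always within $Cn^{-\zeta/3}$ of $\bar f$.

On each cell, $\mu$ is within $O(\delta)$ of a polynomial of degree less than $\beta$. This gives the first claim. It also shows that, given a design with $G$ near its mean, the original pilot is bounded and has conditional mean $\mu+O(\delta)$. Hence $\bar f=f+O(\delta)$.

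Now let $q$ be a polynomial of degree less than $M$. Its expectation at the average of $j$ i.i.d. centered vectors is a polynomial in $1/j$ of degree less than $M$, with constant term $q(0)$. The weights $w_j$ extract that term. Taylor expansion of $F$ about $\bar f(s)$ thus shows that the bias over the pilots is $O(\Lambda_Mn^{-\zeta M/3})=O(\Lambda_M/n)$.

Finally, changing one observation changes one modified pilot by $O(1/(n_0h^p))$ on at most two cells. It therefore changes $\mathbb E[\mathbb JF]$ by $O(\Lambda_1/n_0)$. McDiarmid's inequality completes the proof. ∎

Let $\|q\|^2=\mathbb E_0\,q(f_0(S))^2$. Let $\mathcal Z^+$ be the real neighborhood of $\mathcal Z$ of radius $\eta+n^{-c_0}$, which is small.

**Lemma 2 (Polynomials).** Fix an integer $i\ge0$.

(a) For $q\in\mathcal Q_{2L}$, we have $\|q\|_{C^i(\mathcal Z^+)}=\tilde O(\|q\|)$.

(b) Let $G$ be holomorphic and bounded on the complex $1/(2B)$-neighborhood of $\mathcal Z$. Then some $G_L\in\mathcal Q_L$ satisfies $\|G-G_L\|_{C^i(\mathcal Z^+)}=O(n^{-2}\sup|G|)$.

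*Proof.* Markov's inequality for convex bodies (Wilhelmsen, 1974) states that $\sup|\nabla q|\le4(\deg q)^2\sup|q|/\text{width}$. By Assumption 3,
$$\sup_{\mathcal Z}|\nabla q|\le CL^2\sup_{\mathcal Z}|q|.$$
Iteration and Taylor expansion extend this bound, and its higher-order versions, to points within $L^{-2}$ of $\mathcal Z$.

In particular, $|q|$ is at least half its maximum over $\mathcal Z$ on a ball of radius $1/(C'L^2)$ centered in $\mathcal Z$. By Hölder continuity of $f_0$ and Assumption 1, $f_0(S)$ falls in that ball with probability at least a constant times $L^{-2p/\min(\beta,1)}$. This proves (a).

For (b), cover $\mathcal Z^+$ by cubes from a fixed, sufficiently fine grid. The Bernstein–Walsh–Siciak theorem (Siciak, 1962) gives uniform polynomial approximation on their union, with error $Ce^{-L/C}\sup|G|$. Only finitely many unions occur, so $C$ is uniform. Markov's inequality, applied to differences of successive approximants, extends the geometric rate to derivatives. ∎

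The space $\mathcal Q_{2L}$ has dimension $\tilde O(1)$. Apply Lemma 1 and Hoeffding's inequality to an orthonormal basis, and extend by linearity. We obtain
$$\langle q,G\rangle_n=\mathbb E\big[q(\bar f)\,G(S,\mu,\bar f)\big]+\tilde O(n^{-1/2}).\tag{10}$$
This holds simultaneously for all $q,q'\in\mathcal Q_{2L}$ of norm at most one, and all $G$ of the form $q'(z)$, $q'(z)y_i$ or $b_l(s)$ with $l\le L$.

Replacing $\bar f$ by $f$ or $f_0$, or $P$ by $P_0$, changes the right side of (10) by a small amount. Two consequences follow. First, $\|q\|_n=(1+o(1))\|q\|$ on $\mathcal Q_{2L}$. Second, $\hat b_l$ is within a small distance of the $P_0$-projection of $b_l$ on the polynomials in $f_0$ of degree at most $2L$. The definition of $\hat b_l$ and (10) also give
$$\mathbb E\big[(b_l-\hat b_l(\bar f))\,q(\bar f)\big]=\tilde O(n^{-1/2}\|q\|),\qquad q\in\mathcal Q_{2L}.\tag{11}$$

### C.2 Results

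Let $g_L$ approximate $g$ as in Lemma 2(b). For an admissible $\Phi$, define
$$u_\gamma(z)=(\partial_z^\gamma\Phi)(z,g_L(z))\in\mathcal Q_{2L},$$
where the derivative acts only on the first argument of $\Phi$.

**Lemma 3 (Admissible relations nearly vanish).** Uniformly over admissible $\Phi$, we have $\|u_\gamma\|=\tilde O(\lambda\tau_{|\gamma|})$ for $|\gamma|\le J$. Moreover, uniformly in $s$,
$$\Phi(\bar f,\mu)=u_0(\bar f)+n^{-1/2}\cdot\text{small}.\tag{12}$$

**Lemma 4 (Exact relations are admissible).** Let $N$ be a fixed holomorphic map on $\Omega$, with $N(z)$ real and orthogonal to the $J$th osculating space of $g_0$ at every real $z$. Put $H=N^\top g_0$. For large $n$, the approximants of $N$ and $H$ from Lemma 2(b) define an admissible relation.

### C.3 Proofs

**Proof of Lemma 3.** By Lemma 2(a), the derivatives of $\Phi$ of each fixed order are $\tilde O(\lambda)$. Taylor expansion in the first argument, about $f=f(s)$, gives
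$$\partial_z^\gamma\Phi(\bar f,\mu)=\sum_{|\alpha|\le J-|\gamma|}u_{\gamma+\alpha}(f)\frac{(\bar f-f)^\alpha}{\alpha!}+\tilde O\big(\lambda\delta^{J+1-|\gamma|}+\lambda n^{-2}\big).\tag{13}$$

We use downward induction on $|\gamma|$, starting at $J$. Since $\delta^i\tau_{j+i}\le\tau_j$, the induction hypothesis reduces (13) to
$$\partial_z^\gamma\Phi(\bar f,\mu)=u_\gamma(f)+\tilde O(\lambda\tau_{|\gamma|}).$$
If $u_\gamma\ne0$, take $q=u_\gamma/\|u_\gamma\|$, multiply by $q(\bar f)$, and take expectations. The left side becomes $\tilde O(\lambda\tau_{|\gamma|})$ by (3) and (10). On the right, $\mathbb E[q(\bar f)u_\gamma(f)]=(1+o(1))\|u_\gamma\|$. This proves the first claim.

Now take $\gamma=0$ in (13). The terms with $\alpha\ne0$ are $\tilde O(\lambda\delta^{J+1}+\lambda\delta n^{-1/2})$, and so is $u_0(f)-u_0(\bar f)$. The choice of $\zeta$ makes $\sqrt n\,\delta^{J+1}$ small. This proves (12). ∎

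**Proof of Lemma 4.** Let $\Phi^\circ(z,y)=N(z)^\top(y-g_0(z))$. By Taylor's theorem, for nearby $z$ and $z'$,
$$\Phi^\circ(z,g_0(z'))=\sum_{|\alpha|=J+1}(z'-z)^\alpha R_\alpha(z,z')$$
with smooth $R_\alpha$. Since $\mu=g_0(f)+O(n^{-1/2}\log n)$, it follows that $\partial_z^\gamma\Phi^\circ(\bar f,\mu)=\tilde O(\tau_{|\gamma|})$. The same holds for the polynomial approximant $\Phi$, whose coefficient functions have bounded norms. By (10), $\|\operatorname{Reg}\partial_z^\gamma\Phi\|_n=\tilde O(\tau_{|\gamma|})$. This is eventually at most $\lambda\tau_{|\gamma|}$. ∎

**Proof of Theorem 2.** To admissible $\Phi_1,\dots,\Phi_L$, associate
$$a(s)=\sum_{l\le L}\big(b_l(s)-\hat b_l(f(s))\big)N_l(f(s)),\qquad\varphi_a=m(X)+(\omega\rho-a(S))^\top\varepsilon.$$
The variable $\varphi_a$ has mean $V$ and variance $v(a)$, and is bounded by $\tilde O(\lambda)$.

*Step 1: training.* The pilots are within $\eta$ of the truth, the weights $w_j$ sum to one, and $\Phi_l(f,\mu)$ is small by Lemma 3. Hence, in supremum norm and uniformly over admissible choices,
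$$\Gamma-\mathbb JF=\varphi_a+\text{small},\qquad\Gamma-\mathbb J'F=\varphi_a+\text{small}.\tag{14}$$
Each $\varphi_a$ is a linear combination of $\tilde O(1)$ fixed functions of size $\tilde O(1)$, with coefficients $\tilde O(\lambda)$. Apply Hoeffding's inequality to these functions and their products. It shows that the training objective equals $v(a)+o(1)$ uniformly. The selected function $\hat a$ therefore satisfies
$$v(\hat a)\le\inf_{\text{admissible}}v(a)+o(1).\tag{15}$$

*Step 2: bias.* Condition on the training sample and the first group of pilots. Since $F$ is affine in $y$, we have $\mathbb E[\mathbb J'F]=\mathbb E[\mathbb J'F^\mu]$, where $F^\mu(s,z)=F(s,\mu(s),z)$.

Because $J\ge1$, Lemma 3 shows that both $\Phi_l(z,\mu)$ and $\nabla_z\Phi_l(z,\mu)$ are small on $|z-f|\le\eta$. So Lemma 1 applies to $F^\mu$ with $\Lambda_1$ small and $\Lambda_M=\tilde O(\lambda)$. Together with (12), it gives
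$$\mathbb E[\mathbb J'F]=\sum_l\mathbb E\big[(b_l-\hat b_l(\bar f))\,u_{0,l}(\bar f)\big]+n^{-1/2}\cdot\text{small}.$$
By (11) and Lemma 3, the sum is $\tilde O(\lambda/n)$. Also $\mathbb E\Gamma=V$ exactly, because the propensity is known.

*Step 3: evaluation.* Condition on all the set-aside blocks, and apply Hoeffding's inequality to the second remainder in (14). With Step 2, this yields
$$\hat V-V=\mathbb E_{\rm ev}[\varphi_{\hat a}-V]+n^{-1/2}\cdot\text{small},\qquad\hat\sigma^2=v(\hat a)+o(1),\tag{16}$$
where $\mathbb E_{\rm ev}$ denotes the evaluation average.

By (11), $\mathbb E\hat a$ is small. Since $\mathbb E\omega=1$, Jensen's inequality gives $v(\hat a)\ge|\rho|^2/B-o(1)$. The Berry–Esseen theorem now gives uniform asymptotic normality.

Because $\hat V$ is clipped, the exceptional events contribute $o(1/n)$ to its mean squared error. So (16) turns any deterministic bound on $v(\hat a)$ into the same bound on $n\,\mathbb E(\hat V-V)^2$, up to $o(1)$. The zero relation is admissible, and thus (15) proves (a).

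*Step 4: efficiency.* Fix $P_0$, and let $Z$, $D_J$ and $O_J$ refer to it. On a connected component of $\Omega\cap\mathbb R^r$, let $d_*$ be the maximal rank of $W(z)=D_J(z)D_J(z)^\top$. Write
$$\det(xI-W(z))=x^{k-d_*}\psi_z(x),\qquad Q(z)=\psi_z(W(z)).$$
The entries of $Q$ are polynomials in the derivatives of $g_0$, so $Q$ is holomorphic on $\Omega$. At real points of rank $d_*$, it is a nonzero multiple of the orthogonal projection onto $O_J(z)^\perp$. By analyticity, the other real points form a Lebesgue-null set. By continuity, $QD_J=0$ at every real point.

Since $Z$ has a density and the $b_l$ span a dense subspace, the finite sums $\sum_lb_l(S)Q(Z)\nu_l$ with $\nu_l\in\mathbb R^k$ are dense in $\{a:a\perp O_J(Z)\}$. Subtracting conditional means, we see that the finite sums
$$a^\circ=\sum_l\big(b_l-\mathbb E_0[b_l\mid Z]\big)Q(Z)\nu_l$$
are dense in $\mathcal A_J$.

Fix one such $a^\circ$, and apply Lemma 4 to each $N=Q\nu_l$. Polynomials are dense in $L_2$ of the law of $Z$, so $\hat b_l(f)\to\mathbb E_0[b_l\mid Z]$ in $L_2$. The resulting admissible choice therefore has $v(a)\to v_{P_0}(a^\circ)$, uniformly over $\mathcal U_n(P_0)$. Use (15) and (16), and then take the infimum over $a^\circ$. This proves (b). ∎

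**Proof of Theorem 3.** For the lower bound, repeat the proof of (4) with $j=1$ and affine $u$. The orthogonal complement in Step 1 becomes the stated constraint set.

For the upper bound, take any $\zeta\in(0,1)$ and modify Algorithm 1 as follows. Use constant $N$ and $H$, replace $\mathcal Q_{2L}$ by $\mathcal Q_1$, and impose (3) only for $\gamma=0$, with $\tau_0=n^{-1/2}$.

Now $\Phi(z,\mu)=u_0(f)$ exactly, where $u_0=N^\top g-H$ is affine. So (13) has no remainder and no derivative terms, and (12) and Steps 1–3 hold for every $\beta$. Each fixed $N\perp O_1$, with the constant $H=N^\top g_0$, is admissible by (10). Step 4 then applies with $Q$ the projection onto $O_1^\perp$, and with linear projection on $(1,Z)$ in place of conditional expectation. The closed form follows as in Proposition 1. ∎

**Proof of Corollary 4.** The regret is at most $2\max_\pi|\hat V(\pi)-V(\pi)|$. Apply Theorem 2 to each policy and take a union bound. The upper $\alpha/(2|\Pi|)$ quantile of the standard normal law is strictly below $\sqrt{2\log(2|\Pi|/\alpha)}$, which absorbs the $o_P(1)$ term in $\hat\sigma$. ∎
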